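# Spectral Regularization Is Necessary: Representer Theorems for a Fixed Pair of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Bach, Evgeniou and Vert showed that an operator learned with a spectral penalty can be expanded over the observed users and objects. We turn their theorem into a characterization. For a single fixed pair of kernels, a lower semicontinuous penalty admits such expansions if and only if it is a nondecreasing function of the singular values. This holds on connected open sets for all continuously differentiable strictly positive definite kernels and, in dimension at least two, for all nonconstant mixtures of Gaussian kernels, however rough. Earlier converses of the representer theorem allow every vector of the feature space as a data point. Ours uses only point evaluations, and is new even for scalar kernel regression. We also give an exact criterion on the kernels for the characterization to hold, and decide it for all Matérn and powered exponential kernels.

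## 1 Introduction

In collaborative filtering with side information, one estimates the rating $f(a,b)$ of an object $b$ by a user $a$ from a few observed ratings and two kernels, one on users and one on objects. Abernethy et al. (2008) write $f$ as the bilinear form of a compact operator $F$ between the two feature spaces. Their main theorem concerns penalties $\sum_i s_i(\sigma_i(F))$, where the $\sigma_i(F)$ are the singular values and the $s_i$ are nondecreasing. If the penalized risk has a minimizer, then it has one in the tensor product of the spans of the observed users and objects.

It is natural to ask which other penalties allow this reduction. For vectors, the corresponding question was answered by Argyriou et al. (2009), Dinuzzo and Schölkopf (2012) and Yu et al. (2013): essentially, only nondecreasing functions of the norm do. Extensions to matrices are reviewed in Section 3.

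These converses share a limitation. They assume that the representer theorem holds when the data are *arbitrary vectors* of the Hilbert space, and they test the penalty at a vector $w$ by using a multiple of $w$ as a data point. A kernel method on $\mathbb R^d$ only meets the vectors $k(a,\cdot)$, a $d$-parameter family in an infinite-dimensional space. The difference matters. For the kernel $\min(a,a')$ on $(0,1]$, projecting on the data is piecewise linear interpolation. By Jensen's inequality, every penalty $\int|f'|^q$ with $q\ge1$ then has a representer theorem. The existing converses do not say whether such penalties exist for, say, the Gaussian kernel.

Our main contribution is to show that, for a wide class of kernels, they do not. With the two kernels fixed and only the square loss in use, the conclusion of Abernethy et al. forces a lower semicontinuous penalty to be a nondecreasing function of the singular values (Theorem 5). The proof rests on a property of kernel interpolation: by repeatedly replacing a function with its interpolant on suitable finite sets, one can approximate every linear contraction of the feature space. This property is also necessary for the characterization. The Laplace kernel $e^{-|a-a'|}$, for instance, has it in the plane but not on the line.

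Section 2 sets up the problem, and Section 3 describes our kernels and earlier work. Section 4 states the representer theorems, and Section 5 the results on interpolation behind them. Proofs are in the appendices.

## 2 Learning compact operators with fixed kernels

### 2.1 Formulation

Let $\mathcal X$ and $\mathcal Y$ be the real reproducing kernel Hilbert spaces (RKHS) of the user and object kernels, with feature maps $\varphi$ and $\psi$. Let $\mathcal B$ be the space of compact, Hilbert–Schmidt or trace-class operators from $\mathcal Y$ to $\mathcal X$, with its own norm. Any of the three may be chosen.

For finite sets $S$ of users and $T$ of objects, $\mathcal X_S$ and $\mathcal Y_T$ denote the spans of their features, and $P_S$ and $Q_T$ the orthogonal projections onto them. Thus $P_Sf$ is the interpolant of $f$ on $S$ of least norm. An element of some $\mathcal X_S$, or of some $\mathcal X_S\otimes\mathcal Y_T$, is called a *finite expansion*.

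### 2.2 Regularization term

A *penalty* is any function $\Omega:\mathcal B\to[0,+\infty]$. We abbreviate "lower semicontinuous for the norm of $\mathcal B$" to l.s.c.

**Definition 1.** A penalty is *monotone spectral* if $\Omega(G)\le\Omega(F)$ whenever $\sigma_i(G)\le\sigma_i(F)$ for all $i$.

Such a penalty depends on the singular values only. The class contains the penalties of Abernethy et al., and also nonadditive ones such as $\sup_i i\,\sigma_i(F)$.

### 2.3 Operator inference

Given ratings $(a_i,b_i,t_i)_{i\le N}$, a loss $\ell:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ and $\lambda>0$, we minimize
$$J(F)=\frac1N\sum_{i=1}^N\ell\big(\langle\varphi(a_i),F\psi(b_i)\rangle,t_i\big)+\lambda\Omega(F).$$

**Definition 2.** A penalty is *admissible* for $\ell$ if, for every sample and every $\lambda>0$, the infimum of $J$ over $\mathcal B$ equals its infimum over $\mathcal X_S\otimes\mathcal Y_T$, where $S=\{a_i\}$ and $T=\{b_i\}$.

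If minimizers always exist, the conclusion of Abernethy et al. implies admissibility. We use infima because a statement about minimizers is vacuous when there are none.

## 3 Examples and related approaches

### 3.1 Kernels

We consider two types of kernel $k$ on a nonempty connected open set $D\subset\mathbb R^d$.

- **Type A.** The kernel is strictly positive definite, and $\|\varphi(x)-\varphi(y)\|^2=o(|x-y|)$ as $|x-y|\to0$, uniformly on compact subsets of $D$. The second condition holds whenever $k\in C^1(D\times D)$.
- **Type B.** We have $d\ge2$ and $k(x,y)=\int e^{-u|x-y|^2}d\rho(u)$, for a probability measure $\rho\ne\delta_0$ on $[0,\infty)$.

Kernels of both types are continuous and strictly positive definite. By Schoenberg (1938), the mixtures in type B are, up to normalization, all the nonconstant continuous radial kernels that are positive definite in every dimension. They include the Matérn kernels of smoothness $\nu>0$ and the powered exponentials $e^{-|x-y|^\alpha}$, $0<\alpha\le2$. These are of type A in every dimension when $\nu>1/2$ or $\alpha>1$, respectively.

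### 3.2 Earlier characterizations

Nondecreasing functions of the norm have a representer theorem (Schölkopf et al., 2001). The converse is due to Argyriou et al. (2009) for differentiable penalties, and to Dinuzzo and Schölkopf (2012) for l.s.c. penalties. Yu et al. (2013) removed regularity, obtaining the condition $\|g\|<\|f\|\Rightarrow\Omega(g)\le\Omega(f)$. Schlegel (2018) extended this to uniformly convex and uniformly smooth Banach spaces.

For multi-task learning, Argyriou et al. (2009) identified the admissible differentiable penalties as the matrix nondecreasing functions of $F^*F$. Argyriou et al. (2010) described the solutions of spectrally penalized problems. Argyriou and Dinuzzo (2014) unified vector and matrix representer theorems through orthomonotone functions. The necessity results in this line of work let the data range over a whole linear space.

Song et al. (2013) and Wang et al. (2026) do work with point evaluations. They fix the penalty, an $\ell^p$ norm or quasi-norm of the coefficients, and ask which kernels give it a representer theorem. To our knowledge, the admissible penalties have not previously been described for any kernel of type A or B.

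### 3.3 Products of projections

Kuo and Wu (1989) characterized the complex matrices that are products of orthogonal projections when all subspaces are allowed. We may only use the subspaces $\mathcal X_S$.

We borrow two ideas. Many small projections can turn a vector with almost no loss of length, as in Dinuzzo and Schölkopf (2012). Carrying a subspace around a loop in this way can rotate it, as is known in the theory of quantum measurement (Anandan and Pines, 1989).

## 4 Representer theorems

The two theorems of this section are proved in Appendix B.

### 4.1 The case of finitely many functions

First let $\mathcal Y=\mathbb R^m$, so that $F$ consists of $m$ functions in $\mathcal X$, one per task. Here admissibility refers to the subspace $\mathcal X_S\otimes\mathbb R^m$. The case $m=1$ is ordinary kernel regression.

**Theorem 3.** *Let the kernel of $\mathcal X$ be of type A or B.*

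1. *An l.s.c. penalty is admissible for the square loss if and only if $G^*G\preceq F^*F$ implies $\Omega(G)\le\Omega(F)$. For $m=1$, this says that $\Omega$ is a nondecreasing function of the norm.*
2. *For $m=1$, an arbitrary penalty is admissible for every loss if and only if $\Omega(g)\le\Omega(f)$ whenever $g$ is a finite expansion and $\|g\|<\|f\|$.*

The conclusions of the earlier characterizations therefore already follow from point evaluations of one kernel. The restriction on $g$ in part 2 cannot be removed, since increasing $\Omega$ outside the finite expansions preserves admissibility.

The tensor product of two kernels of type A is of type A, and its RKHS is the space of Hilbert–Schmidt operators. Part 1 with $m=1$ thus gives the following.

**Corollary 4.** *Let both kernels be of type A, let $\Omega$ be l.s.c. on the Hilbert–Schmidt operators, and use the square loss. The infimum of $J$ can always be taken over the span of the $N$ operators $\varphi(a_i)\otimes\psi(b_i)$ if and only if $\Omega$ is a nondecreasing function of the Hilbert–Schmidt norm.*

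### 4.2 A characterization for general operators

**Theorem 5.** *Let each of the two kernels be of type A or B. For an l.s.c. penalty $\Omega$, the following are equivalent.*

- *(i) $\Omega$ is admissible for the square loss.*
- *(ii) $\Omega$ is monotone spectral.*
- *(iii) For every loss, sample and $\lambda>0$, we have $J(P_SFQ_T)\le J(F)$ for all $F$, where $S=\{a_i\}$ and $T=\{b_i\}$. In particular, if $J$ has a minimizer, it has one in $\mathcal X_S\otimes\mathcal Y_T$.*

*Moreover, any penalty that is admissible for every loss, l.s.c. or not, satisfies $\Omega(G)\le\Omega(F)$ whenever $G$ is a finite expansion and $\sigma_i(G)<\sigma_i(F)$ for all $i\le\operatorname{rank}G$.*

The implication (ii)$\Rightarrow$(iii) needs no assumption on the kernels and no semicontinuity. It contains the expansion in Theorem 3 of Abernethy et al. and follows from their argument. The new part is (i)$\Rightarrow$(ii), in which no convexity, differentiability or symmetry of $\Omega$ is assumed.

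## 5 Rigid kernels

For a kernel with RKHS $\mathcal X$, let $\mathcal S$ be the closure, in the strong operator topology, of the set of finite products $P_{S_n}\cdots P_{S_1}$. Its elements are contractions, that is, operators of norm at most one.

**Definition 6.** The kernel is *rigid* if $\mathcal S$ contains every contraction of $\mathcal X$.

The next result, proved in Appendix B, shows that rigidity is exactly what the characterization requires.

**Theorem 7.** *Consider any two kernels with infinite-dimensional feature spaces. Conditions (i) and (ii) of Theorem 5 are equivalent for all l.s.c. penalties if and only if both kernels are rigid.*

Most of the work lies in the following theorem, proved in Appendix C.

**Theorem 8.** *Kernels of type A or B are rigid. For such a kernel and any finite $S$, every operator on $\mathcal X_S$ of norm less than one is exactly the restriction of a finite product $P_SP_{S_n}\cdots P_{S_1}P_S$.*

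The linear kernel on an infinite-dimensional Hilbert space is then rigid too, because each finite-dimensional subspace lies in an isometric copy of a Gaussian RKHS. The characterization therefore also holds when users and objects are arbitrary vectors.

Some hypothesis on the kernel is needed, as we prove in Appendix D.

**Proposition 9.** *The following kernels are not rigid.*

1. *On an open interval, the Matérn kernels with $\nu\le1/2$ and the powered exponentials with $\alpha\le1$. For these user kernels and any nonzero object kernel, the norm $\Omega(F)=\sup_a\|F^*\varphi(a)\|$ satisfies (iii) but is not a function of the singular values.*
2. *The kernels $\eta k_0+(1-\eta)k_{\rm D}$ with $0\le\eta<1$, where $k_0$ is any kernel and $k_{\rm D}$ is the Dirac kernel.*

**Corollary 10.** *A Matérn or powered exponential kernel on a connected open subset of $\mathbb R^d$ is rigid if and only if $d\ge2$ or, respectively, $\nu>1/2$ or $\alpha>1$.*

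Part 2 of the proposition covers the combinations of attribute and Dirac kernels proposed by Abernethy et al. With infinite-dimensional feature spaces, any positive weight on a Dirac kernel makes room for admissible penalties that are not monotone spectral.

## 6 Conclusions

For a fixed pair of kernels of type A or B, the monotone spectral penalties are exactly the l.s.c. penalties with a representer theorem. Other penalties require either a kernel that is not rigid or an expansion beyond the observed users and objects. We have not classified rough kernels on the line outside the two families of Corollary 10. Our proofs also give no bound on the number of interpolations needed to approximate a given contraction.

## Appendix A. Contractions on Hilbert spaces

We write $(u\otimes v)h=\langle v,h\rangle u$ and recall three standard facts.

**(F1)** Multiplication of contractions is jointly strongly continuous, so $\mathcal S$ is a semigroup. It contains the projection onto the closed span of any set of features, as a strong limit over finite subsets.

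**(F2)** If nets of contractions satisfy $A_\alpha\to A$ and $B_\alpha\to B$ strongly, then $A_\alpha FB_\alpha^*\to AFB^*$ in $\mathcal B$. This is clear for $F$ of finite rank, and such operators are dense.

**(F3)** We have $\sigma_i(G)\le\sigma_i(F)$ for all $i$ if and only if $G=AFB^*$ for contractions $A,B$. The "if" part follows from the min-max formula. Conversely, given singular value decompositions $F=\sum\sigma_iu_i\otimes v_i$ and $G=\sum\sigma'_iu'_i\otimes v'_i$, take $A=\sum(\sigma'_i/\sigma_i)u'_i\otimes u_i$ and $B=\sum v'_i\otimes v_i$, summing over $\sigma_i'>0$.

For finite $S$, let $\Gamma(S)$ be the set of orthogonal maps $U$ of $\mathcal X_S$ with $UP_S\in\mathcal S$. It is a nonempty closed subsemigroup of a compact group, hence a closed subgroup.

**Lemma 11.** *If $\dim\mathcal X=\infty$ and $\Gamma(S)\supset SO(\mathcal X_S)$ for every finite $S$, the kernel is rigid.*

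*Proof.* Let $A$ be a contraction, and view $C=P_SAP_S$ as an operator on $\mathcal X_S$. Its dilation (Halmos, 1950)
$$\begin{pmatrix}C&(I-CC^*)^{1/2}\\(I-C^*C)^{1/2}&-C^*\end{pmatrix}$$
is orthogonal. Choose $S'\supset S$ with $\dim\mathcal X_{S'}>2\dim\mathcal X_S$. Embed the dilation in $\mathcal X_{S'}$ and use a spare dimension to make the determinant one. This gives $U\in SO(\mathcal X_{S'})$ with $P_SUP_S=P_SAP_S$. Hence $P_SAP_S\in\mathcal S$, and these operators converge strongly to $A$ as $S$ increases. ∎

## Appendix B. Proofs of Theorems 3, 5 and 7

We first reduce admissibility to the inequality
$$\Omega(P_SFQ_T)\le\Omega(F)\quad\text{for all $F$ and all nonempty finite }S,T.\tag{1}$$
Throughout, the sets in products of projections are taken nonempty. The passage to the limit $\lambda\to0$ below follows Argyriou et al. (2009).

**Lemma 12.** *For any kernels, (1) implies (iii), and hence admissibility for every loss. Conversely, (1) holds if $\Omega$ is admissible for every loss, or if it is l.s.c. and admissible for the square loss.*

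*Proof.* The operator $F'=P_SFQ_T$ is the only element of $\mathcal X_S\otimes\mathcal Y_T$ that makes the same predictions as $F$ on $S\times T$. The first claim follows.

For the converse, assume $\Omega(F)<\infty$ and take the sample $S\times T$, rated by $F$. The loss equal to $0$ for exact predictions and $+\infty$ otherwise gives (1) directly. For the square loss, admissibility provides $G_\lambda\in\mathcal X_S\otimes\mathcal Y_T$ with
$$q(G_\lambda-F')+\lambda\Omega(G_\lambda)\le\lambda\Omega(F)+\lambda^2,$$
where $q$ is a fixed positive definite quadratic form on this finite-dimensional space. Thus $G_\lambda\to F'$ as $\lambda\to0$, and $\Omega(G_\lambda)\le\Omega(F)+\lambda$. Semicontinuity gives (1). ∎

**Proof of Theorem 7.** By (F3) and Lemma 12, (ii)$\Rightarrow$(iii)$\Rightarrow$(i) for any kernels.

Suppose that both kernels are rigid and that (i) holds. Iterating (1) gives $\Omega(AFB^*)\le\Omega(F)$ when $A$ is a product of projections $P_S$ and $B$ a product of projections $Q_T$. Repeating a factor makes the two lengths equal. By rigidity, (F2) and semicontinuity, the inequality extends to all contractions. Then (F3) gives (ii).

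Conversely, suppose that (i) implies (ii) for all l.s.c. penalties. Fix $S$, and choose $F_0$ with range $\mathcal X_S$ and distinct nonzero singular values. Let $\mathcal K$ be the closure in $\mathcal B$ of
$$\{AF_0B^*:A\in\mathcal S,\ \|B\|\le1\}.$$
The penalty equal to $0$ on $\mathcal K$ and $+\infty$ elsewhere is l.s.c. and satisfies (1), so it is monotone spectral. Hence, for each orthogonal map $U$ of $\mathcal X_S$, there are $A_n\in\mathcal S$ and contractions $B_n$ with $A_nF_0B_n^*\to UF_0$.

Replace $A_n$ by $P_SA_nP_S$ and pass to a subsequence, so that $A_n\to A\in\mathcal S$. The operator $C=F_0F_0^*$ is positive definite on $\mathcal X_S$, and $B_n^*B_n\preceq I$ gives
$$UCU^*\preceq ACA^*.$$
Taking determinants on $\mathcal X_S$ yields $|\det A|\ge1$. As $A$ is a contraction, it is orthogonal on $\mathcal X_S$. The two sides then have equal traces, so they are equal. Thus $A^{-1}U$ commutes with $C$, and is a diagonal sign matrix in the eigenbasis of $C$.

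It follows that the closed subgroup $\Gamma(S)$ has finite index in the orthogonal group, so it contains $SO(\mathcal X_S)$. By Lemma 11 the user kernel is rigid. The object kernel is treated symmetrically. ∎

**Proof of Theorem 5.** The equivalences follow from Theorem 8 and the preceding proof. For the last claim, (1) holds by Lemma 12. Take $S,T$ so large that $G\in\mathcal X_S\otimes\mathcal Y_T$ and the strict inequalities hold with $F'=P_SFQ_T$ in place of $F$. Rescaling the operators in (F3) gives $G=AF'B^*$, with $A$ and $B$ of norm less than one on $\mathcal X_S$ and $\mathcal Y_T$. By Theorem 8 they are finite products of projections, so (1) gives $\Omega(G)\le\Omega(F')\le\Omega(F)$. ∎

**Proof of Theorem 3.** The proof of Lemma 12 applies with $T$ the set of all tasks, and (1) becomes $\Omega(P_SF)\le\Omega(F)$.

In part 1, Theorem 8 and semicontinuity make this equivalent to $\Omega(AF)\le\Omega(F)$ for all contractions $A$. Now $G=AF$ for some contraction exactly when $G^*G\preceq F^*F$: set $AFy=Gy$, and $A=0$ on the orthogonal complement of the range of $F$.

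In part 2, the condition suffices because $P_Sf$ is a finite expansion that either equals $f$ or is strictly shorter. Conversely, choose $S$ with $g\in\mathcal X_S$ and $\|g\|<\|P_Sf\|$. Then $g=AP_Sf$ for an operator $A$ on $\mathcal X_S$ of norm less than one, and Theorem 8 applies. ∎

## Appendix C. Proof of Theorem 8

Let $k$ be continuous and strictly positive definite on $D$. For a finite set $R\subset D$, possibly empty, and $x\notin R$, define
$$e_R(x)=\frac{(I-P_R)\varphi(x)}{\|(I-P_R)\varphi(x)\|},\qquad M_R(x',x)=P_R+e_R(x')\otimes e_R(x).$$
We call $M_R(x',x)$ the *move* from $x$ to $x'$ with $R$ fixed. It maps $\mathcal X_{R\cup\{x\}}$ isometrically onto $\mathcal X_{R\cup\{x'\}}$ and fixes $\mathcal X_R$. Moves compose: $M_R(x'',x')M_R(x',x)=M_R(x'',x)$. Consider the property

**(M)** $M_R(x',x)\in\mathcal S$ whenever $x$ and $x'$ lie in the same connected component of $D\setminus R$.

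We show that (M) implies rigidity, verify (M) for each type, and then prove the exact factorization.

### C.1 Moves generate all rotations

**Lemma 13.** *Assume (M), and let $x\ne y$ lie in one component of $D\setminus R$. Then $\Gamma(R\cup\{x,y\})$ contains every rotation of the plane $\mathcal X_{R\cup\{x,y\}}\cap\mathcal X_R^\perp$, extended by the identity on $\mathcal X_R$.*

*Proof.* Choose a segment in $D\setminus(R\cup\{x,y\})$ and order its points. If $d=1$, assume $x<y$ and take the segment between them, with its usual order. Write $e=e_R$. For $s<t$ on the segment, let $\theta(s,t)\in(0,\pi)$ be the angle between $e(s)$ and $e(t)$. Describe a unit vector in their span by its angle $\omega$ from $e(s)$, measured towards $e(t)$.

Moving $t$ to $t'>s$, with $R\cup\{s\}$ fixed, keeps $e(s)$ and sends $e_{R\cup\{s\}}(t)$ to $e_{R\cup\{s\}}(t')$. It therefore preserves $\omega$. Symmetrically, moving $s$ preserves $\theta-\omega$. For $s\le s'<t<t'$, the four moves
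$$(s,t)\to(s',t)\to(s',t')\to(s,t')\to(s,t)$$
thus rotate the plane by
$$\Theta=\theta(s',t)-\theta(s,t)+\theta(s,t')-\theta(s',t').$$

Fix $s<s'<t'$. As $t\downarrow s'$, the angle $\Theta$ tends to $\theta(s,t')-\theta(s,s')-\theta(s',t')$. This is negative, because the spherical triangle inequality is strict for linearly independent vectors. Fix $t$ with $\Theta\neq0$, and now let $s'$ slide to $s$. Then $\Theta$ tends continuously to $0$. The group $\Gamma(R\cup\{s,t\})$ contains an interval of rotations of the plane, hence all of them.

Finally, conjugate by the moves $x\to s$ and $y\to t$. These moves and their inverses lie in $\mathcal S$. For $d=1$ this is because $x<s<t<y$. For $d\ge2$ it is because removing finitely many points leaves $D$ connected. ∎

Let $S=\{x_1,\dots,x_n\}$, in increasing order if $d=1$. Let $b_1,\dots,b_n$ be the basis of $\mathcal X_S$ dual to $(\varphi(x_i))$. For $R=S\setminus\{x_i,x_{i+1}\}$, the plane in Lemma 13 is spanned by $b_i$ and $b_{i+1}$. So the Lie algebra $\mathfrak g$ of $\Gamma(S)$ contains $b_i\wedge b_{i+1}$, where $u\wedge v=u\otimes v-v\otimes u$.

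Put $E_i=\operatorname{span}(b_1,\dots,b_i)$, and suppose that $\mathfrak g\supset E_i\wedge E_i$, which is trivial for $i=1$. Let $q\ne0$ be the component of $b_{i+1}$ orthogonal to $E_i$. Then $b_i\wedge q\in\mathfrak g$. For $z\in E_i$ orthogonal to $b_i$, we also have
$$[z\wedge b_i,\ b_i\wedge q]=\|b_i\|^2\,z\wedge q\in\mathfrak g.$$
Hence $\mathfrak g\supset E_{i+1}\wedge E_{i+1}$. By induction $\Gamma(S)\supset SO(\mathcal X_S)$, and Lemma 11 shows that (M) implies rigidity.

### C.2 Kernels of type A

Divide a segment $[x,x']\subset D\setminus R$ into $n$ equal parts by points $x_0,\dots,x_n$. Then
$$P_{R\cup\{x_n\}}\cdots P_{R\cup\{x_0\}}=P_R+\Big(\prod_{j=1}^n\langle e_R(x_j),e_R(x_{j-1})\rangle\Big)\,e_R(x')\otimes e_R(x).$$
The norm $\|(I-P_R)\varphi\|$ is bounded below on the segment. Each factor therefore equals
$$1-\tfrac12\|e_R(x_j)-e_R(x_{j-1})\|^2=1-o(1/n),$$
uniformly in $j$. The product tends to one, so $M_R(x',x)\in\mathcal S$. Components of $D\setminus R$ are polygonally connected, which proves (M).

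### C.3 Kernels of type B

For a rough kernel the preceding product need not tend to one. We instead carry along a short segment perpendicular to the motion, since averaging over it damps the fine scales of the kernel. We work in the RKHS of $k$ on $\mathbb R^d$, where translations are isometries and $\mathcal X$ is the closed span of $\varphi(D)$.

**Lemma 14.** *Let $L\subset D$ be a closed segment with unit direction $v$, such that $(r-x)\cdot v\ne0$ for all $r\in R$ and $x\in L$. Then $M_R(x',x)\in\mathcal S$ for all $x,x'\in L$.*

This implies (M). Given $x\in D\setminus R$, choose a basis of directions $v_i$ with $(r-x)\cdot v_i\ne0$ for all $r\in R$. These conditions persist near $x$, and nearby points are joined to $x$ by short polygonal paths in these directions. The classes of points linked by moves of $\mathcal S$ in both directions are therefore open. Each component lies in one class.

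*Proof of Lemma 14.* Fix $\gamma>0$ with $|(r-x)\cdot v|\ge\gamma$ for $r\in R$ and $x\in L$. Fix a unit vector $v'\perp v$. For $x\in L$ and small $\varepsilon>0$, let $W_x\subset\mathcal X$ be the closed span of $\{\varphi(x+sv'):0\le s\le\varepsilon\}$. Let $\Pi_x$ and $\widetilde\Pi_x$ be the projections onto $W_x$ and $W_x+\mathcal X_R$. By (F1), $\widetilde\Pi_x\in\mathcal S$.

*Step 1: two estimates uniform in $\varepsilon$.* Let $\varphi_u$ be the feature map of $e^{-u|x-y|^2}$. For a finite sum $z=\sum c_i\varphi(y_i)$, put $z_u=\sum c_i\varphi_u(y_i)$, so that $\|z\|^2=\int\|z_u\|^2d\rho$. For $r\in R$, let $\alpha_r=(r-x)\cdot v$ and $\bar r=r-\alpha_rv$. If the $y_i$ lie in $x+v^\perp$, then
$$z_u(r)=e^{-u\alpha_r^2}z_u(\bar r).\tag{2}$$

Let $\tau$ be translation by $\delta v$, where $\delta>0$ and $x+\delta v\in L$. Replacing $z$ by $\tau z$ on the left of (2) replaces $\alpha_r$ by $\alpha_r-\delta$ in the exponent. We have $|\partial_\alpha e^{-u\alpha^2}|\le1/|\alpha|$ and $|z_u(\bar r)|\le\|z_u\|$. Integration and density give
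$$|z(r)-(\tau z)(r)|\le\delta\|z\|/\gamma\qquad(z\in W_x,\ r\in R).\tag{3}$$

By (2), the vector $\varphi_u(r)-e^{-u\alpha_r^2}\varphi_u(\bar r)$ is the component of $\varphi_u(r)$ orthogonal to $\varphi_u(x+v^\perp)$. Hence
$$\operatorname{dist}\Big(\sum_rc_r\varphi(r),W_x\Big)^2\ge\int\Big\|\sum_rc_r\big(\varphi_u(r)-e^{-u\alpha_r^2}\varphi_u(\bar r)\big)\Big\|^2d\rho\ge\kappa^2|c|^2,$$
with $\kappa>0$ independent of $x\in L$ and $\varepsilon$. Indeed, the integral is continuous in $(x,c)$. It is positive for $c\ne0$, because Gaussian kernels are strictly positive definite and no $r$ lies in $x+v^\perp$. Compactness then gives $\kappa$.

If $\Delta\perp W_x$, then $\widetilde\Pi_x\Delta$ is the projection of $\Delta$ onto $(I-\Pi_x)\mathcal X_R$, and $\langle\Delta,(I-\Pi_x)\sum c_r\varphi(r)\rangle=\sum c_r\Delta(r)$. Therefore
$$\|\widetilde\Pi_x\Delta\|\le\kappa^{-1}\sum_{r\in R}|\Delta(r)|\qquad(\Delta\perp W_x).\tag{4}$$

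*Step 2: transport without $R$.* Reversing $v$ if needed, write $x'=x+hv$ with $h>0$. Set $\delta=h/n$ and $x_j=x+j\delta v$, and define
$$g_0=g=\frac1\varepsilon\int_0^\varepsilon\varphi(x+sv')\,ds,\qquad g_j=\Pi_{x_j}g_{j-1},\qquad\Delta_j=g_{j-1}-g_j.$$
Note that $\|g\|\le1$. Let $K$ be the restriction of $\Pi_x\tau^{-1}$ to $W_x$. Since $\Pi_{x_j}=\tau^j\Pi_x\tau^{-j}$, we have $g_j=\tau^jK^jg$.

For finite sums $z,z'$ of the features generating $W_x$,
$$\langle Kz,z'\rangle=\int e^{-u\delta^2}\langle z_u,z'_u\rangle\, d\rho.$$
So $K$ is self-adjoint and $0\preceq K\preceq I$. Using $\varepsilon^{-2}\int_0^\varepsilon\!\int_0^\varepsilon e^{-u(s-s')^2}ds\,ds'\le\sqrt\pi/(\varepsilon\sqrt u)$, we obtain
$$\beta_n:=n\langle(I-K)g,g\rangle\le\frac{h\sqrt\pi}{\varepsilon}\int_{u>0}\frac{1-e^{-u\delta^2}}{\delta\sqrt u}\,d\rho(u).$$
The integrand is at most one and tends to zero with $\delta$. Thus $\beta_n\to0$ for fixed $h$ and $\varepsilon$.

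On $[0,1]$ we have $(1-t^n)^2\le n(1-t)$, $\ 1-t^{2n}\le2n(1-t)$ and $\sum_{j\ge1}t^{2j-2}(1-t)^2\le1-t$. The spectral theorem, with Cauchy–Schwarz for the last sum, gives
$$\|g_n-\tau^ng\|^2\le\beta_n,\qquad\sum_{j=1}^n\|\Delta_j\|^2\le2\beta_n,\qquad\sum_{j=1}^n\|K^{j-1}(I-K)g\|\le\sqrt{\beta_n}.\tag{5}$$
Since $\Delta_j=(g_{j-1}-\tau g_{j-1})+\tau^jK^{j-1}(I-K)g$, estimates (3) and (5) yield
$$\sum_{j=1}^n|\Delta_j(r)|\le h/\gamma+\sqrt{\beta_n}\qquad(r\in R).\tag{6}$$

*Step 3: transport with $R$ fixed.* Let $f_0=g$, $f_j=\widetilde\Pi_{x_j}f_{j-1}$ and $z_j=f_j-g_j$. Then $z_0=0$ and
$$z_j=\widetilde\Pi_{x_j}z_{j-1}+q_j,\qquad q_j=\widetilde\Pi_{x_j}\Delta_j.$$
As $\Delta_j\perp W_{x_j}$, estimates (4) and (6) give
$$\max_j\|z_j\|\le E:=\sum_j\|q_j\|\le|R|\kappa^{-1}\big(h/\gamma+\sqrt{\beta_n}\big).$$
The loss of norm is of second order in $E$. Indeed, $f_{j-1}-f_j=(I-\widetilde\Pi_{x_j})(\Delta_j+z_{j-1})$, so
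$$\begin{aligned}\|g\|^2-\|f_n\|^2=\sum_j\|f_{j-1}-f_j\|^2&\le2\sum_j\|\Delta_j\|^2+2\sum_j\big(\|z_{j-1}\|^2-\|z_j-q_j\|^2\big)\\&\le4\beta_n+4E^2.\end{aligned}$$
The last line uses $\|z_j-q_j\|^2\ge\|z_j\|^2-2E\|q_j\|$ and telescopes.

Put $w=\widetilde\Pi_{x_n}\cdots\widetilde\Pi_{x_1}\in\mathcal S$, so that $f_n=wg$, and put $C=1+|R|/(\kappa\gamma)$. As $\varepsilon\to0$, we have $g\to\varphi(x)$ and $\tau^ng\to\varphi(x')$. Choosing first $\varepsilon$ small and then $n$ large, we get
$$\|w\varphi(x)-\varphi(x')\|\le Ch,\qquad\|\varphi(x)\|^2-\|w\varphi(x)\|^2\le4C^2h^2.\tag{7}$$

*Step 4: removing the loss.* The operator $w$ fixes $\mathcal X_R$ and commutes with $P_R$. So (7) also holds with $y=(I-P_R)\varphi(x)$ and $y'=(I-P_R)\varphi(x')$ in place of the two features. Let $\mu=\min_L\|(I-P_R)\varphi\|>0$ and $c=\langle we_R(x),e_R(x')\rangle\le1$. If $Ch<\mu$, then $c>0$ and
$$\|y\|^2c^2=\|wy\|^2-\operatorname{dist}(wy,\mathbb Ry')^2\ge\|y\|^2-5C^2h^2.$$
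Thus $\mathcal S$ contains
$$P_{R\cup\{x'\}}\,w\,P_{R\cup\{x\}}=P_R+c\,e_R(x')\otimes e_R(x),\qquad 1-5C^2h^2/\mu^2\le c\le1.$$
The constants $C$ and $\mu$ do not depend on $x,x'\in L$. For arbitrary $x,x'\in L$, cut $[x,x']$ into $m$ equal parts and compose these operators. The resulting coefficient is at least $(1-O(m^{-2}))^m$, which tends to one. ∎

### C.4 Exact factorization

Let $\Sigma$ be the semigroup of finite products $P_SP_{S_n}\cdots P_{S_1}P_S$, restricted to $\mathcal X_S$. By rigidity it is dense among the contractions of $\mathcal X_S$. Write $S=R\cup\{x\}$ with $x\notin R$, and let $p=e_R(x)\otimes e_R(x)$. On $\mathcal X_S$,
$$P_SP_{R\cup\{x'\}}P_S=I-\big(1-\langle e_R(x),e_R(x')\rangle^2\big)p.$$
Varying $x'$ near $x$ shows that $I-tp\in\Sigma$ for all $t$ in some interval $[0,t_0]$ with $t_0>0$.

First let $A$ be invertible with $\|A\|<1$. Put $m=|S|^2$, and choose $c\in(0,1)$ with $\|A\|<c^m$. The operators $NpN^{-1}$, for $N$ in any neighborhood of $I$, span all operators on $\mathcal X_S$. Indeed, a linear form vanishing on them defines a rational function of $N$ that vanishes identically. The form then vanishes on all rank-one idempotents, and these span.

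We may therefore choose $N_1,\dots,N_m$ such that the $N_ipN_i^{-1}$ form a basis, and so close to $I$ that
$$C_0=cN_1,\qquad C_i=cN_i^{-1}N_{i+1}\quad(0<i<m),\qquad C_m=c^{-m}N_m^{-1}A$$
all have norm less than one. The map
$$\Psi(t;C)=C_0(I-t_1p)C_1\cdots(I-t_mp)C_m$$
satisfies $\Psi(0;C)=A$. Its partial derivatives in $t$ at $0$ are the operators $-N_ipN_i^{-1}A$, which form a basis.

Take a small $t^*\in(0,t_0)^m$, and replace $C_i$ by $(I-t_i^*p)^{-1}C_i$ for $i\ge1$. The norms remain less than one, $\Psi(t^*;C)=A$, and the derivative in $t$ at $t^*$ is still invertible. By the implicit function theorem, for all $C'$ near $C$ there is $t\in(0,t_0)^m$ with $\Psi(t;C')=A$. By density we can take every $C'_i$ in $\Sigma$. Hence $A\in\Sigma$.

If $|S|\ge2$, then $I-p=P_R$ also lies in $\Sigma$. By the singular value decomposition, any singular operator of norm less than one is a product of copies of $I-p$ and invertible operators of norm less than one. If $|S|=1$, factor the zero operator on a larger set and compress it to $\mathcal X_S$. This completes the proof of Theorem 8. ∎

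## Appendix D. Proof of Proposition 9

*Part 1.* Write the kernel as $k(x-y)$ with $k(0)=1$. In both families,
$$1/\hat k(\xi)=c_0+c_1\xi^2+\int_0^\infty(1-e^{-t\xi^2})\,d\mu(t),\qquad c_0,c_1\ge0,\quad\mu\ge0.\tag{8}$$
In other words, $1/\hat k$ is a Bernstein function of $\xi^2$. For Matérn kernels this holds because $1/\hat k$ is proportional to $(1+\xi^2)^{\nu+1/2}$, with exponent at most one.

For $\alpha\le1$, complete monotonicity gives $e^{-|x|^\alpha}=\int_{u>0} e^{-u|x|}d\pi(u)$ for a probability measure $\pi$. So $\hat k(\xi)=\int2u/(u^2+\xi^2)\,d\pi(u)$ is a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Theorem 7.3), which gives (8).

The RKHS on $\mathbb R$ consists of the continuous $f\in L^2$ with $\|f\|^2=\frac1{2\pi}\int|\hat f|^2/\hat k<\infty$ (Wendland, 2005, Theorem 10.12). With $p_t$ the heat kernel, (8) gives
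$$\|f\|^2=c_0\int f^2+c_1\int f'^2+\frac12\int\!\!\iint\big(f(x)-f(y)\big)^2p_t(x-y)\,dx\,dy\,d\mu(t).$$
We now use the classical maximum principle for such forms. Truncating $P_Sf$ at $\pm\max_S|f|$ keeps its values on $S$ and does not increase its norm. The interpolant of least norm is unique, so $|P_Sf|\le\max_S|f|$ everywhere.

Let $\|\cdot\|_\infty$ be the supremum over the interval. It follows that $\|Af\|_\infty\le\|f\|_\infty$ for all $A\in\mathcal S$, and that $\Omega(F)=\sup_{\|y\|\le1}\|Fy\|_\infty$ satisfies (1).

Let $f$ be the normalized difference of two distinct features. It vanishes at infinity and is not of the form $\pm\varphi(z)$, so Cauchy–Schwarz gives $\|f\|_\infty<1=\|\varphi(x)\|_\infty$. No element of $\mathcal S$ therefore maps $f$ to $\varphi(x)$. For a unit vector $y$, the operators $f\otimes y$ and $\varphi(x)\otimes y$ have the same singular values and different penalties.

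*Part 2.* If $x\notin S$, the Dirac term gives $\operatorname{dist}(\varphi(x),\mathcal X_S)^2\ge1-\eta$. In a product $A$ of projections, consider the first factor applied whose set omits $x$, if there is one. We see that either $A\varphi(x)=\varphi(x)$ or $\|A\varphi(x)\|^2\le\|\varphi(x)\|^2-(1-\eta)$. This alternative passes to strong limits, so $-I\notin\mathcal S$. ∎
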